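# On the worst-case rate of the CQ algorithm with prescribed step lengths for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang's CQ algorithm for the split equality problem avoids the matrix norms by taking normalized steps of prescribed lengths. We determine the best rate exponent that such lengths can give. For every $n$ and every list of $n$ positive lengths, we construct a problem of dimension $O(n)$, with matrix norms at most $L$ and a solution within distance $R$ of the starting point, whose first $n+1$ residuals are all at least $cLR\,n^{-1/2}\log^{-13/2}(n+1)$. No monotonicity, boundedness or summability is assumed. Equal lengths are therefore optimal up to logarithms, whereas silver steps computed from $L$ are known to give $O(n^{-0.635})$. In contrast, when $B=I$ and $\|A\|\le1$, suitable lengths do attain the silver rate for the smallest residual.

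**Keywords** Split equality problem · CQ algorithm · Variable step · Lower bound · Silver steps

**Mathematics Subject Classifications (2020)** 47J25 · 65K05 · 90C25 · 90C60

## 1 Introduction

The split equality problem (SEP) [8] asks for a pair $(x,y)$ with

$$x\in C,\qquad y\in Q,\qquad Ax=By,\tag{1}$$

where $C,Q$ are nonempty closed convex sets and $A,B$ are matrices. The case $B=I$ is the split feasibility problem [5]. Byrne's CQ algorithm [3] was adapted to (1) by Byrne and Moudafi [4]:

$$x_{k+1}=P_C(x_k-\tau_kA^\top r_k),\qquad y_{k+1}=P_Q(y_k+\tau_kB^\top r_k),\qquad r_k=Ax_k-By_k.\tag{2}$$

A safe constant step depends on $\|A\|$ and $\|B\|$. Building on an idea of Yang [12], Wang [11] removed this dependence by setting

$$\tau_k=\frac{\varrho_k}{\max(\|A^\top r_k\|,\|B^\top r_k\|)},\tag{3}$$

where the *lengths* $\varrho_k>0$ are fixed in advance and the iteration stops if $r_k=0$. Wang proved weak convergence for consistent problems in Hilbert spaces when

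$$\sum\varrho_k=\infty,\qquad\sum\varrho_k^2<\infty.\tag{4}$$

Let $\mathcal P(L,R)$ be the class of problems and starting points such that $\|A\|,\|B\|\le L$ and some solution lies within distance $R$ of $(x_1,y_1)$. On this class, Wang's estimates give a residual of order $LR/\sqrt n$ after $n$ steps of a suitable equal length. Steps computed from $L$ can do better. Bok and Altschuler [2] extended the silver schedule of Altschuler and Parrilo [1] to projected gradient methods, and for (2) this gives the order $LR\,n^{-\vartheta/2}$, where $\vartheta=\log_2(1+\sqrt2)=1.271\ldots$. That schedule is unbounded and far from monotone. Can similarly irregular lengths, freed from (4), speed up the norm-free rule (3)?

The known lower bounds do not decide this. The classical bound for linear equations has order $LR/n$ [9]. Ma and Chen [7] improved the classical bound for gradient descent, and the silver exponent is now known to be optimal for that method (see [13, 6] and the references there). These results concern predetermined steps $\tau_k$ on general smooth convex functions. In (3) the step reacts to the iterate and the objective is quadratic. Acceleration with an unknown smoothness constant is studied, for other rules, in [14].

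We answer the question in the negative, up to logarithms. With an absolute constant $c>0$,

$$\frac{c\,LR}{\sqrt n\,\log^{13/2}(n+1)}\ \le\ \inf_{\varrho_1,\dots,\varrho_n>0}\ \sup_{\mathcal P(L,R)}\ \min_{k\le n+1}\|r_k\|\ \le\ \frac{\sqrt2\,LR}{\sqrt n}.$$

The supremum is over all finite dimensions, and the lengths may depend on $n$, $L$ and $R$. The lower bound also holds for Yang's algorithm. It is not a general feature of normalized steps, since we also show that (3) can be accelerated when $B=I$ and $\|A\|\le1$.

Fitting the problem to the schedule, with selected steps moving the iterate between orthogonal blocks, is an idea used in [7]. Taking the convex hull of a prescribed trajectory is standard in convex interpolation [10], and the hat functions below are those of the Faber–Schauder basis. The new ingredient is a polytope on which the denominator of (3) can be tuned separately at every vertex of the trajectory, at all time scales.

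## 2 Preliminary

All spaces are Euclidean. Constants in $O(\cdot)$ and $\asymp$ are absolute unless stated otherwise. The first lemma follows by summing inequalities (11) and (13) of [11].

**Lemma 1** [11] *On $\mathcal P(L,R)$, the iteration (2)–(3) satisfies*

$$\min_{k\le n}\|r_k\|\le L\,\frac{R^2+2\sum_{k\le n}\varrho_k^2}{2\sum_{k\le n}\varrho_k}.$$

The choice $\varrho_k=R/\sqrt{2n}$ gives the upper bound in the introduction. The silver schedule is $\alpha_k=1+(1+\sqrt2)^{i-1}$, where $2^i$ is the largest power of two dividing $k$.

**Lemma 2** [2, Theorem 1] *Let $f$ be convex with $\lambda$-Lipschitz gradient, and let $z^*$ minimize $f$ on a closed convex set $D$. If $z_{k+1}=P_D(z_k-\alpha_k\nabla f(z_k)/\lambda)$ and $n=2^j-1$, then*

$$f(z_{n+1})-f(z^*)\le\frac{\lambda\|z_1-z^*\|^2}{2n^{\vartheta}}.$$

Our hard problems have $Q=\{0\}$, $y_1=0$ and $A=M^{1/2}$, with $M$ diagonal and nonnegative. The iteration then reads

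$$x_{k+1}=P_C(x_k-\tau_kMx_k),\qquad\tau_k=\frac{\varrho_k}{\nu(\|Mx_k\|,\|B^\top Ax_k\|)},\tag{5}$$

with $\nu=\max$. We use only that $\nu$ is continuous and $\max(a,b)\le\nu(a,b)\le a+b$.

**Definition 1** A segment $[p,q]$ with $d=p-q\ne0$ is an *edge* if every $z\in[p,q]$ satisfies $\theta(z):=\langle Mz,d\rangle/\|d\|^2>0$ and

$$\langle Mz-\theta(z)d,\ w-z\rangle\ge0\qquad(w\in C).\tag{6}$$

A pair $q\to p$ is a *jump with step $\tau$* if

$$\langle\tau Mq+p-q,\ w-p\rangle\ge0\qquad(w\in C).\tag{7}$$

For a jump with $p\in C$ we have $P_C(q-\tau Mq)=p$. On an edge, $Mz-\theta(z)d$ is orthogonal to $d$. Hence $P_C(z-\tau Mz)=z-\tau\theta(z)d$ whenever the latter point belongs to $C$.

**Lemma 3** *Let an edge $[p,q]$, a number $\beta_q\ge0$ and a block of lengths with sum $S\ge0$ be given. There are $\beta_p\in[0,4S\max\theta]$ and $p^*\in[p,q]$, independent of $C$, with the following property. If $[p^*,q]\subseteq C$, and $B^\top Ap$, $B^\top Aq$ are orthogonal with norms $\beta_p,\beta_q$, then the block carries (5) from $p^*$ along the edge exactly to $q$. One can take $p^*=p$ if*

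$$S\ge\frac{\max\|Mz\|+\beta_q}{\min\theta},\tag{8}$$

*the extrema being taken over the edge.*

*Proof* For an empty block take $p^*=q$. Otherwise put $z(t)=q+\max(t,0)d$ and consider the recursion

$$t\mapsto t-\frac{\varrho_k\,\theta(z(t))}{\nu(\|Mz(t)\|,\|B^\top Az(t)\|)}.$$

For $t\in[0,1]$ we have $\|B^\top Az(t)\|^2=t^2\beta_p^2+(1-t)^2\beta_q^2$. The final value $T(t_0,\beta_p)$ is continuous in the initial value $t_0\in[0,1]$ and in $\beta_p$.

If $\beta_p=4S\max\theta$ and $t\ge1/2$, the decrement is at most $\varrho_k/(2S)$. Thus $T(1,4S\max\theta)\ge1/2$. If $T(1,0)\le0$, as happens under (8), some admissible $\beta_p$ therefore gives $T(1,\beta_p)=0$. If $T(1,0)>0$, then $T(0,0)<0$ yields $t_0$ with $T(t_0,0)=0$. In both cases the recursion decreases to $0$ inside $[0,1]$, so it describes (5). □

## 3 The proposed construction

Fix $n$, and put $J=\lceil\log_4(n+1)\rceil$ and $H=c_0J$, where $c_0$ is a large absolute constant. We first build a path of edges and jumps, called a *track*.

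Choose an integer $m\ge0$. For $1\le i\le m$, divide $[i-1,i]$ into $4^{j_i}$ equal *cells*, where $1\le j_i\le J$. The point $0$ and the endpoints of the cells are the *stations*. For a station $u$, let $\ell_u$ be the largest of $1,\frac12,\frac14,\dots$ of which $u$ is an integer multiple, and put

$$s_u=\sqrt{\ell_u},\qquad\phi_u(v)=\max(0,\,1-|u-v|/\ell_u).$$

If $u\ne v$ are stations and $\phi_u(v)>0$, then $\ell_u\ge2\ell_v$ and $|u-v|\ge\ell_v$. For given $v$ there are at most two such $u$ for each value of $\ell_u$, hence $O(J)$ in all. Let $\sigma_u^-$ and $\sigma_u^+$ be the square roots of the lengths of the cells to the left and right of $u$, or $0$ if the cell is absent. Both are at most $s_u$.

The space of the track has the following orthonormal basis of eigenvectors of $M$:

- for each station $u$, vectors $b_u,g_u,e_u$ with eigenvalue $1/\ell_u$, and $h_u,\xi_u$ with eigenvalue $0$;
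- for each cell, of length $\sigma^2$ say, its own vectors $\eta,\mu_1,\dots,\mu_4$ with eigenvalue $H/\sigma^2$.

We write $b_u(z)$ for $\langle b_u,z\rangle$, and likewise for the other coordinates. Define

$$\begin{aligned}
a_u^-&=s_u\big(2b_u+g_u+e_u+(H+1)h_u\big),\\
a_u^+&=s_u(b_u+g_u+e_u+Hh_u)-33\sigma_u^+h_u+4\sigma_u^-\xi_u,\\
p_v&=\sum_{u\ge v}\phi_u(v)a_u^-+\sum_{u<v}\phi_u(v)a_u^++4\sigma_v^-\xi_v,\qquad q_v=p_v-s_v(b_v+h_v).
\end{aligned}$$

For a cell $[v,v']$ of length $\sigma^2$, define

$$\begin{aligned}
w_1&=q_v+\sigma(-22b_v-22h_v+2\eta+H^{-1/2}\mu_1),\\
w_2&=q_v+\sigma(-20b_v-23h_v+\eta+H^{-1/2}\mu_2),\\
w_3&=p_{v'}+\omega(b_{v'}+h_{v'})+\sigma(3\xi_{v'}-2\eta+H^{-1/2}\mu_3),\\
w_4&=p_{v'}+\omega(b_{v'}+h_{v'})+\sigma(2\xi_{v'}-\eta+H^{-1/2}\mu_4).
\end{aligned}$$

Here $\omega$ solves $\bar\tau(2s_{v'}+\omega)=2\omega\ell_{v'}$ with $\bar\tau=5\sigma^2/H$, so that $\bar\tau/s_{v'}\le\omega\le2\bar\tau/s_{v'}\le s_{v'}$.

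These points are the *vertices*. We say that $p_v,q_v,w_1,w_2$ belong to station $v$, and that $w_3,w_4$ belong to $v'$. The track runs from $p_0$ to $q_m$, crossing each cell in the order $q_v,w_1,w_2,w_3,w_4,p_{v'}$. The points $\lambda b_0+\lambda'e_m$ with $|\lambda|,|\lambda'|\le50$ are called *outer points*. They include the origin, which will be a solution.

The edges $[p_v,q_v]$ are slow, and they absorb long runs of unwanted steps. In each cell the iterate is deflected into the steep direction $\eta$, overshoots along it, and lands on the next slow edge. The overshoot restores the distance from the origin that was lost on the edges.

**Lemma 4** *There are absolute constants $c_0,c_1$ such that the following holds, with $w$ in (6) and (7) ranging over all vertices and outer points.*

(i) *$[p_v,q_v]$ is an edge, on which $\theta\asymp1/\ell_v$ and $\|Mz\|=O(1/s_v)$.*

(ii) *$[w_1,w_2]$ and $[w_3,w_4]$ are edges, on which $\theta\asymp J/\sigma^2$ and $\|Mz\|=O(J/\sigma)$.*

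(iii) *$q_v\to w_1$, $w_2\to w_3$ and $w_4\to p_{v'}$ are jumps with steps $66\sigma s_v$, $c_1J^2\sigma^2$ and $\bar\tau$, respectively.*

(iv) *$\|Az\|\ge g_v(Az)=1$ on every edge whose endpoints belong to $v$.*

*Proof* Part (iv) is immediate. In this proof the implied constants do not depend on $c_0$.

Let $z$ lie on one of the listed segments belonging to $v$. Then $Az$ has $O(J)$ nonzero coordinates, and all coordinates of every $Aw$, except the $\eta$-coordinates, are $O(1)$. Hence, for $w'$ in the convex hull of the vertices,

$$\text{the coordinates other than }\eta\text{ contribute }O(J)\text{ to }\langle Mz,w-w'\rangle.\tag{9}$$

The part of $Mz$ in the station coordinates is $\ell_v^{-1}b_v(z)b_v+F_v$, where $F_v$ does not depend on $z$. Summing a geometric series gives $\|F_v\|=O(1/s_v)$, and the bounds on $\|Mz\|$ follow.

Put $\delta=1-\phi_v(v'')$ if $w$ belongs to station $v''$, and $\delta=1$ if $w$ is an outer point. Then

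$$\langle F_v,w-z\rangle=O(J\delta).\tag{10}$$

For $\delta=1$ this follows as in (9). If $\delta<1$, then $v''$ lies strictly on the same side as $v$ of each $u\ne v$ with $\phi_u(v)>0$. Each coordinate of $A(w-z)$ in the support of $F_v$ is then at most $2\delta$ in absolute value, which proves (10).

Define

$$\Psi_v(w)=\langle b_v-h_v,w-q_v\rangle,\qquad\Phi_v(w)=\langle2b_v-h_v,w-q_v\rangle.$$

A vertex of another station has $b_v(w)\ge(1-\delta)s_v$ and $b_v(w)-h_v(w)\ge-(1-\delta)(H-1)s_v$. For such vertices, and also for outer points, a large $c_0$ gives

$$\Psi_v(w),\ \Phi_v(w)\ge\delta Hs_v/2.\tag{11}$$

At the vertices of station $v$, where $\delta=0$, (11) also holds, with the two exceptions $\Phi_v(w_1)=-22\sigma$ and $\Phi_v(w_2)=-17\sigma$.

We now check the six pieces of the track, writing $z=q+td$ on a segment $[p,q]$.

*The edge $[p_v,q_v]$.* Here $\theta=(1+t)/(2\ell_v)$. The left side of (6) is

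$$\frac{1+t}{2s_v}\Psi_v(w)+O(J\delta),$$

which is nonnegative by (11) for large $c_0$.

*The jump $q_v\to w_1$.* With $\tau=66\sigma s_v$,

$$\tau Mq_v+w_1-q_v=22\sigma(2b_v-h_v)+\tau F_v+2\sigma\eta+\sigma H^{-1/2}\mu_1.$$

Since $\eta(w)\ge-2\sigma$ and $\mu_1(w)\ge0$, the left side of (7) is at least

$$22\sigma\big(\Phi_v(w)+22\sigma\big)-O(\sigma s_vJ\delta)-9\sigma^2.$$

For $w\ne w_1$ we have $\Phi_v(w)+22\sigma\ge5\sigma+\delta Hs_v/2$, so this is positive.

*The edge $[w_1,w_2]$.* Here

$$d=\sigma\big(-2b_v+h_v+\eta+H^{-1/2}(\mu_1-\mu_2)\big),\qquad\theta=\frac{H(1+t)+O(1)}{6\sigma^2},$$

and $\Phi_v+5\eta=-12\sigma$ on the segment. For $w=w_1,w_2$, (6) is an equality. For all other $w$ we have $\Phi_v(w)\ge0$. Dropping the term $\theta\sigma\Phi_v(w)$ and using (9), we bound the left side of (6) below by

$$\frac{H(1+t)}{6\sigma}\big(5\eta(w)+12\sigma\big)-O(J)\ge\frac H3-O(J)>0.$$

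*The edge $[w_3,w_4]$.* Write $\xi=\xi_{v'}$. The pair $(\eta(w),\xi(w))/\sigma$ equals

$$(2,0),\quad(1,0),\quad(-2,7),\quad(-1,6)\tag{12}$$

at $w_1,\dots,w_4$, and lies in $\{0\}\times[0,4]$ for all other $w$. We have $\theta=(H(1+t)+O(1))/(2\sigma^2)$. For $w=w_3,w_4$, (6) is an equality. For all other $w$, its left side is

$$\frac{H(1+t)}{2\sigma}\big(5\sigma-\eta(w)-\xi(w)\big)+O(J)\ge\frac H2-O(J)>0.$$

*The jump $w_4\to p_{v'}$.* By the choice of $\omega$,

$$\bar\tau Mw_4+p_{v'}-w_4=\omega(b_{v'}-h_{v'})+\bar\tau F_{v'}-4\sigma\eta-2\sigma\xi+4\sigma H^{-1/2}\mu_4.$$

With $\delta$ now taken relative to $v'$, the left side of (7) is

$$\big[\omega\Psi_{v'}(w)+O(\bar\tau J\delta)\big]+2\sigma\big[4\sigma-2\eta(w)-\xi(w)\big]+4\sigma H^{-1/2}\mu_4(w).$$

The first bracket is nonnegative by (11) and $\omega\ge\bar\tau/s_{v'}$. The second is nonnegative by (12), and $\mu_4(w)\ge0$.

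*The jump $w_2\to w_3$.* For $w\ne w_3$ we have $\eta(w)\ge-\sigma$, so (9) gives

$$\langle Mw_2,w-w_3\rangle\ge H-O(J)\ge H/2.$$

Next,

$$\begin{aligned}
w_3-w_2={}&10\sigma(2b_v-h_v)+\sum_u\big(\phi_u(v')-\phi_u(v)\big)a_u^{\pm}\\
&+\omega(b_{v'}+h_{v'})+\sigma\big(7\xi-3\eta+H^{-1/2}(\mu_3-\mu_2)\big),
\end{aligned}$$

with the sign $+$ for $u\le v$ and $-$ for $u\ge v'$. Take the inner product with $w-w_3$. The first term gives $10\sigma(\Phi_v(w)-\Phi_v(w_3))\ge-O(H\sigma^2)$, because $\Phi_v(w)\ge-22\sigma$ and $\Phi_v(w_3)=O(H\sigma)$.

The sum has $O(J)$ nonzero coefficients, each at most $\sigma^2/\ell_u$ in absolute value. The coordinates of station $u$ are $O(Hs_u)$ in both $a_u^\pm$ and $w-w_3$, so the sum gives $O(JH^2\sigma^2)$. The remaining terms give $O(\sigma^2)$.

Now fix $c_0$ large enough for all the preceding inequalities. Then (7) holds with $\tau=c_1J^2\sigma^2$ for large $c_1$. □

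The next lemma will allow us to prescribe $B^\top Aw$ at all vertices independently while keeping $\|B\|$ under control.

**Lemma 5** *If $r=\sum_w\lambda_wAw$, the sum being over the vertices of a track, then $\sum_w\lambda_w^2=O(J\|r\|^2)$.*

*Proof* In each cell $\lambda_{w_i}=\mu_i(r)$, so the squares of these coefficients sum to at most $\|r\|^2$.

Let $X_v$ be the sum of the coefficients of $p_v$ and of the vertices $w_3,w_4$ belonging to $v$. Let $Y_v$ be the corresponding sum for $q_v,w_1,w_2$. It suffices to bound $X$ and $Y$. Put

$$X_u'=X_u+\sum_{v<u}\phi_u(v)(X_v+Y_v),\qquad Y_u'=Y_u+\sum_{v>u}\phi_u(v)(X_v+Y_v).$$

Then $g_u(r)=X_u'+Y_u'$. Moreover, $b_u(r)$ differs from $2X_u'+Y_u'$ by a combination, with bounded weights, of the at most four coefficients $\lambda_{w_i}$ at station $u$. Hence $\|X'\|+\|Y'\|=O(\|r\|)$.

Let $u_i=u-2^{-i}\ell_u$, where $i\ge1$ runs over the at most $2J$ values for which this is a station. By telescoping, $\frac12\sum_i\phi_{u_i}(v)$ equals $\phi_u(v)$ at stations $v<u$. It vanishes for $v\ge u$. Therefore

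$$X_u=X_u'-\tfrac12\sum_ig_{u_i}(r).$$

A station $u'$ occurs in this sum only for $u=u'+\ell_{u'}$. The Cauchy–Schwarz inequality now gives $\|X\|^2=O(J\|r\|^2)$. The argument for $Y$ is symmetric. □

We next show that every bounded list of lengths fits some track.

**Lemma 6** *Fix an integer $K\ge1$. Every list of at most $n$ numbers in $(0,1)$ can be cut into consecutive blocks, assigned in order to the edges and jumps of some track, so that:*

(i) *each jump in a cell of length $\sigma^2$ receives a single number, lying in $[\sigma,2\sigma)$;*

(ii) *each of the two edges in that cell receives a block with sum at least $K\sigma$ and at most $O(J2^J\sigma^2)$;*

(iii) *$[p_v,q_v]$ receives a block with sum $O(J2^J\ell_v)$, and this sum is at least $Ks_v$ unless $m=0$.*

*The implied constants depend only on $K$.*

*Proof* Put $n_0=2K+3$ and $n_i=2n_{i-1}+K2^{i/2}+2$. Then $n_i\le\kappa2^i$ for some $\kappa$ depending only on $K$. Let $T=(4\kappa+5)2^J$. Cut the list greedily into *stretches* with sums in $[T,T+1)$, followed by a remainder with sum less than $T$.

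Consider one stretch. Its terms below $2^{-J}$ sum to at most $2^J$. For some $j\in\{1,\dots,J\}$, at least $(\kappa+1)4^j$ of its terms lie in $[2^{-j},2^{1-j})$. Otherwise its sum would be less than $2^J+4(\kappa+1)2^J=T$. Mark these terms, and put $\sigma=2^{-j}$ and $\Delta=(2J+1)(T+1)\sigma^2$.

For a block $U$ with sum $S(U)$, define

$$D_i(U)=\#\{\text{marked terms of }U\}-i\,S(U)/\Delta.$$

This quantity is additive, and each term contributes at most $1$. The whole stretch has $D_{2j+1}\ge\kappa4^j\ge n_{2j}$.

We claim, for $0\le i\le2j$, that a block $U$ with $D_{i+1}(U)\ge n_i$ contains a block that can be assigned, subject to (i)–(iii), to a dyadic group of $2^i$ cells of length $\sigma^2$ and its interior stations.

Take a minimal sub-block of $U$ with $D_{i+1}\ge n_i$. By minimality, all its nonempty prefixes have $D_{i+1}>0$. Let $U'$ be its shortest prefix with $D_i\ge n_i$. Then

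$$S(U')=\Delta\big(D_i(U')-D_{i+1}(U')\big)<\Delta(n_i+1)=O(J2^J2^i\sigma^2).\tag{13}$$

If $i=0$, assign the marked terms of $U'$ numbered $1$, $K+2$ and $2K+3$ to the three jumps. Each of the two intervening blocks contains $K$ marked terms, so (ii) follows from (13).

If $i\ge1$, remove from $U'$ its shortest prefix with $D_i\ge n_{i-1}$, and then the shortest suffix with the same property. What remains has $D_i\ge K2^{i/2}$. Apply the induction hypothesis to the prefix and the suffix, and assign everything between the two resulting blocks to the middle station. That station has $\ell_v=2^{i-1}\sigma^2$, and its block contains at least $K2^{i/2}$ marked terms. Together with (13), this proves (iii) and the claim.

Thus every stretch contains a block serving a whole unit interval. If there are $N$ stretches, let $m=\max(0,\lfloor(N-1)/2\rfloor)$ and use stretches $2,4,\dots,2m$ in this way. Assign the $m+1$ leftover blocks to the integer stations. Each has sum at most $4(T+1)$. If $m\ge1$, each also contains a whole stretch, so its sum is at least $T\ge K$. □

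**Theorem 1** *There is an absolute constant $c>0$ with the following property. For all $n\ge1$, $L,R>0$ and $\varrho_1,\dots,\varrho_n>0$, there is a problem in $\mathcal P(L,R)$ of dimension $O(n)$, with $C$ a polytope and $Q=\{0\}$, on which (2)–(3) satisfies*

$$\|Ax_k-By_k\|\ge\frac{c\,LR}{\sqrt n\,\log^{13/2}(n+1)}\qquad(1\le k\le n+1).$$

*Proof* We construct a problem with the origin as a solution and

$$\|x_1\|\le R_0=O(J),\qquad\|A\|,\|B\|\le L_0=O(J^{11/2}2^J),\qquad\|r_k\|\ge1\quad(k\le n+1),\tag{14}$$

where $R_0$ and $L_0$ depend only on $n$. This suffices. Indeed, apply the construction to the lengths $R_0\varrho_k/R$, multiply $C$ and $x_1$ by $R/R_0$, and multiply $A$ and $B$ by $L/L_0$. The last operation does not affect the iterates. The residuals are then at least $LR/(L_0R_0)$, and $2^J\le2\sqrt{n+1}$.

**Step 1. Assigning the lengths to tracks.** Let $\Lambda=c_2J^3$, with $c_2$ a large absolute constant. By Lemma 4, every jump $q\to p$ in a cell of length $\sigma^2$ has $\tau\|Mq\|\le\Lambda\sigma$. Given a length $\varrho\in[\Lambda\sigma,2\Lambda\sigma)$, we can therefore choose $\beta_q\in[0,\varrho/\tau]$ with

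$$\nu(\|Mq\|,\beta_q)=\varrho/\tau.\tag{15}$$

This gives $\beta_q=O(\Lambda/s_v)$ for $q=q_v$, and $\beta_q=O(\Lambda J/\sigma)$ for $q=w_2,w_4$. At the last vertex $q_m$ we put $\beta_q=0$. Hence, for an absolute integer $K$, the right side of (8) is at most $K\Lambda s_v$ on $[p_v,q_v]$ and at most $K\Lambda\sigma$ on the edges of a cell.

Put $k_0=0$, and let $k_{i+1}\le n$ be the first index after $k_i$ with $\varrho_{k_{i+1}}\ge2^i\Lambda$, as long as one exists. The $i$th *epoch* consists of the indices strictly between $k_i$ and $k_{i+1}$. The last epoch extends through $n$, and epochs may be empty. Applying Lemma 6 to the numbers $\varrho_k/(2^i\Lambda)$ of epoch $i$ gives track $i$.

On track $i$, use the lengths $2^{-i}\varrho_k$ to choose $\beta_q$ at the end of each edge as above, and then $\beta_p$ at its start by Lemma 3. Every vertex is an endpoint of exactly one edge, so these choices do not conflict. Condition (8) holds except possibly on tracks with $m=0$. Lemmas 3, 4 and 6 give

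$$\max_w\beta_w=O(\Lambda J^22^J)=O(J^52^J).\tag{16}$$

**Step 2. Joining the tracks.** Multiply the vertices of track $i$ by $2^i$. Place the tracks in mutually orthogonal spaces, except that $b_0$ of track $i+1$ is identified with $-e_m$ of track $i$. Both vectors have eigenvalue $1$, so $M$ remains well defined. The total dimension is $O(n)$.

Let $C$ be the convex hull of the origin and all vertices, with the first vertex of each track replaced by the correspondingly scaled point $p^*$ of Lemma 3. This replacement changes nothing unless $m=0$.

For track $i$, conditions (6) and (7) involve only the orthogonal projection of $w$ onto the space of that track. After division by $2^i$, the projection of a vertex of any other track is an outer point. By Lemma 4, all edges and jumps remain valid for $C$.

We claim that the passage from the last vertex $q$ of track $i$ to the first vertex $p$ of track $i+1$ is a jump for every $\tau\ge c_3J^2$, where $c_3$ is absolute and independent of $c_2$. Divide all points by $2^i$, and use primes for the basis of track $i+1$. Then

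$$Mq=b_m+g_m+e_m,\qquad\langle Mq,p\rangle=-b_0'(p)\le-2.$$

Also $\langle p-q,w-p\rangle=O(H^2)$ on $C$, since $p-q$ involves only the coordinates of two stations, and these are $O(H)$ on $C$. There are three cases for $w\ne p$.

- If $w$ is the origin or a vertex outside track $i+1$, then $\langle Mq,w\rangle\ge-1/2$. A negative value occurs only when $m=0$ and $w$ is on track $i-1$. Thus $\langle Mq,w-p\rangle\ge3/2$.
- If $w$ is a vertex of track $i+1$ and $p$ was not replaced, then $\langle Mq,w-p\rangle=4-b_0'(w)\ge2$.
- If $p$ was replaced, the only other vertex of its track is $w=p-t(b_0'+h_0')$ for some $t>0$. Then $\langle Mq,w-p\rangle=t$ and $\langle p-q,w-p\rangle=O(Ht)$.

In each case (7) follows, proving the claim.

**Step 3. Choosing $B$.** Consider the vertices before replacement, and write

$$r=\sum_ir^{(i)},\qquad r^{(i)}=\sum_{w\text{ on track }i}\lambda_w2^{-i}Aw.$$

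Every unshared coordinate of $r^{(i)}$ is a coordinate of $r$. At a junction the shared coordinates are recovered from

$$e_m(r^{(i)})=g_m(r),\qquad b_0'(r^{(i+1)})=g_m(r)-e_m(r).$$

So $\sum_i\|r^{(i)}\|^2=O(\|r\|^2)$, and Lemma 5 gives $\sum_w\lambda_w^2=O(J\|r\|^2)$. In particular, the vectors $Aw$ are linearly independent.

Take orthonormal vectors $f_w$, one for each vertex, as a basis of the $y$-space. Define $B^\top Aw=2^i\beta_wf_w$ for $w$ on track $i$, and let $B^\top$ vanish on the orthogonal complement of the vectors $Aw$. By (16),

$$\|B\|=O(\sqrt J)\max_w\beta_w=O(J^{11/2}2^J).$$

Also $\|A\|\le\sqrt H\,2^J$.

**Step 4. Running the algorithm.** Let $x_1$ be the starting point of track $0$, so that $\|x_1\|=O(J)$. The iteration (5) is homogeneous under a common scaling of the points and lengths. By Lemma 3 and (15), epoch $i$ carries the iterate along track $i$ to its last vertex.

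If another step remains, it has length at least $2^i\Lambda$ and denominator $2^i\sqrt3$. Its step is therefore at least $\Lambda/\sqrt3\ge c_3J^2$, and it leads to the start of track $i+1$. Every iterate thus lies on an edge, and Lemma 4(iv) gives $\|r_k\|\ge1$. This proves (14). □

*Remark 1* The proof also applies with $\nu(a,b)=\sqrt{a^2+b^2}$. Then (5) is Yang's algorithm [12] for the split feasibility problem with matrix $[A,-B]$, constraint set $C\times\{0\}$ and target set $\{0\}$. The lower bound therefore holds for the normalized projected gradient method applied to least squares on a polytope.

*Remark 2* The problem in Theorem 1 depends on $n$ and on the lengths. The theorem does not cover a fixed dimension, or lengths chosen adaptively or at random. We do not know whether the logarithmic factor can be removed.

## 4 Two demonstration examples

The first example shows that the lower bound fails once the denominator of (3) is a fixed multiple of the residual norm. It includes the case $B=I$, $\|A\|\le1$.

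**Theorem 2** *Let $n=2^j-1$ and $\varrho_k=R\alpha_k/\sqrt{2n^\vartheta}$. For every problem in $\mathcal P(L,R)$ with $BB^\top=L^2I$, the iteration (2)–(3) satisfies*

$$\min_{k\le n+1}\|r_k\|\le\sqrt2\,LR\,n^{-\vartheta/2}.$$

*Proof* By scaling, assume $L=1$. The denominator of (3) is then $\|r_k\|$. Put $G=[A,-B]$ and $\varepsilon=\sqrt2Rn^{-\vartheta/2}$, and consider the Huber function

$$f(z)=\begin{cases}\|Gz\|^2/(2\varepsilon),&\|Gz\|\le\varepsilon,\\ \|Gz\|-\varepsilon/2,&\|Gz\|>\varepsilon.\end{cases}$$

It is convex, and its gradient $G^\top Gz/\max(\varepsilon,\|Gz\|)$ is $(2/\varepsilon)$-Lipschitz. Suppose that $\|r_k\|>\varepsilon$ for all $k\le n+1$. Since $\varrho_k=\varepsilon\alpha_k/2$, the points $z_k=(x_k,y_k)$ follow the iteration of Lemma 2 on $C\times Q$. Hence

$$\frac\varepsilon2<f(z_{n+1})\le\frac{R^2}{\varepsilon n^\vartheta}=\frac\varepsilon2,$$

a contradiction. □

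The second example is elementary and settles the lengths allowed by (4). Let $S_n=\sum_{k\le n}\varrho_k$ and $a=R/(R+2S_n)$. Take $C=\mathbb R$, $Q=\{0\}$, $A=aL$, $B=L$ and $(x_1,y_1)=(R,0)$. Then $x_{k+1}=x_k-a\varrho_k\ge R/2$ for $k\le n$, so

$$\min_{k\le n+1}\|r_k\|\ge\frac{LR^2}{2R+4S_n}.$$

By Lemma 1, for fixed $L$, $R$ and a fixed sequence satisfying (4), the smallest residual has worst-case order exactly $1/S_n$. For $\varrho_k=k^{-p}$ this is $n^{p-1}$ when $1/2<p<1$, and $1/\log n$ when $p=1$. The example becomes too weak once $S_n$ is much larger than $R\sqrt n$, as it is in Theorem 2. That range is where the construction of Section 3 is needed.
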